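# A Short Proof of Rapid Mixing for the Swendsen-Wang Process on the Complete Graph, Away from the Ising Critical Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Cooper, Dyer, Frieze and Rue that the Swendsen-Wang process for the Ising model on $K_n$ mixes in $O(n^{1/2+o(1)})$ steps away from the critical point. It applies whenever the bond probability $p$ satisfies $|np-2|\ge n^{-o(1)}$, and it does not use the theory of the giant component. We also give a brief proof of their theorem for the $Q$-state model on grids of bounded width, with $p$ bounded away from 1.

## 1 Introduction

The Swendsen-Wang process [15] samples from the ferromagnetic Potts model by recolouring random clusters of vertices. Cooper, Dyer, Frieze and Rue [7] showed that for two colours on $K_n$ its mixing time is $O(n^{1/2+o(1)})$, provided the bond probability $p$ satisfies $|np-2|\sqrt{\log n}\to\infty$. Our purpose is to give a simpler proof, which also allows a slightly weaker hypothesis.

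**Theorem 1** *Let $p=1-e^{-\beta}$, where $\beta=\beta(n)\ge0$, and suppose that*
$$|np-2|\ge n^{-o(1)}.$$
*Then the Swendsen-Wang process for the Ising model on $K_n$ has mixing time $O(n^{1/2+o(1)})$.*

Sharper bounds are known when $c=np$ is constant. Long, Nachmias, Ning and Peres [14] showed that the mixing time has order $1$, $n^{1/4}$ and $\log n$ for $c<2$, $c=2$ and $c>2$ respectively. Galanis, Štefankovič and Vigoda [9] treated more colours, and Blanca and Song [5] proved cutoff at low temperature. Guo and Jerrum [10] obtained a polynomial bound, of higher degree, for the Ising model on every graph.

The proofs in [5], [7], [9], [14] follow the sizes of the colour classes as they approach equilibrium. This requires deviation bounds for the giant component, moment bounds for the other components, and a study of the fixed points of the resulting drift map. A local limit estimate is then used to make two copies meet.

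Our proof needs none of these. For $np<\sqrt{\log n}$ we show that the size of the smaller colour class is a reversible chain with spectral gap $n^{-o(1)}$, and that its transition probabilities are at most $n^{-1/2+o(1)}$. Now list its states in decreasing order of stationary probability. The gap forces the chain to move from an improbable state towards the front of the list. Since no single transition is likely, it passes about $\sqrt n$ states at a time. So about $\sqrt n$ such moves suffice, and we never need to know which states are visited. Larger values of $np$ are handled by a first moment version of the path coupling in [7, Section 4.6].

The ranking argument is Lemma 3. The nearest result we know is Jerison's bound $O(N/\gamma)$ for a reversible chain with $N$ states and absolute spectral gap $\gamma$ [11]. To estimate the gap we use the Hubbard-Stratonovich representation in the manner of Bauerschmidt and Bodineau [1]. A reduction to a Poincaré inequality on the half-line is also used in [17], for symmetrised Glauber dynamics. Comparison of the Swendsen-Wang process with updates of isolated vertices appears in Blanca, Caputo, Sinclair and Vigoda [3], and comparison through an auxiliary random subgraph appears in Blanca, Gheissari, Park and Zhang [4]. We prove the versions that we need.

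For completeness we include the second theorem of [7], under the assumption on $p$ made in Section 5 of that paper.

**Theorem 2** *Fix positive integers $a,Q$ and a constant $p_0<1$. For $p\le p_0$, the Swendsen-Wang process for the $Q$-state model on the $a\times n$ grid has mixing time $O(n^3)$. The same holds for $a\times\dots\times a\times n$ grids of fixed dimension.*

The method for Theorem 2 is not new. It combines canonical paths [12], as used by Berger, Kenyon, Mossel and Peres [2], with a single-site comparison like that of Ullrich [16].

## 2 Models

Let $G=(V,E)$ be a graph. For a colouring $\sigma\in[Q]^V$, let $d(\sigma)$ count the edges whose ends have different colours. The Potts distribution is
$$\pi(\sigma)\propto e^{-\beta d(\sigma)}=(1-p)^{d(\sigma)}.$$
One step of the process from $\sigma$ is as follows.

**Swendsen-Wang process.**

**(SW1)** Form $H\subseteq E$ by including each edge independently with probability $p$, *without reference to $\sigma$*. Let $A$ consist of the edges of $H$ which are monochromatic under $\sigma$.

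**(SW2)** Call the components of $(V,A)$ *clusters*. Give the clusters independent uniform colours to obtain $\sigma'$. $\square$

If $\beta=0$ the process mixes in one step, so we assume $\beta>0$.

Suppose that $\sigma$ has distribution $\pi$. The probability of a pair $(\sigma,A)$ is then proportional to $p^{|A|}(1-p)^{|E|-|A|}$ if $\sigma$ is constant on clusters, and is zero otherwise. This is the joint distribution of Edwards and Sokal [8]. It shows that, given $A$, the colourings $\sigma$ and $\sigma'$ are independent and identically distributed. Hence the process is reversible. Its eigenvalues are non-negative, since $\mathbf E(f(\sigma)f(\sigma'))=\mathbf E(\mathbf E(f\mid A)^2)$, and its Dirichlet form is
$$\mathcal E(f):=\tfrac12\mathbf E\big(f(\sigma)-f(\sigma')\big)^2=\mathbf E\,\mathbf{Var}(f\mid A).\tag{1}$$
Here and below, $f$ inside an expectation or variance means $f(\sigma)$. We will bound (1) from below using the fact that further conditioning cannot increase an expected conditional variance.

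## 3 Mixing Time

Let $P$ be the transition matrix of a finite ergodic chain with stationary distribution $\rho$. Write $\tau(\xi)$ for the least $t$ such that $P^t(x,\cdot)$ is within variation distance $\xi$ of $\rho$ for every $x$. The mixing time is $\tau=\tau(e^{-1})$.

### 3.1 Coupling

We have $\tau(\xi)\le t$ if copies of the chain started at any two states can be coupled to agree at time $t$ with probability at least $1-\xi$ [13, Chapter 5].

We use path coupling [6] in the following form. Suppose that for all consecutive states $k,\ell$ in an interval of integers, the next states $k',\ell'$ can be coupled with $\mathbf E|k'-\ell'|\le\alpha$. Composing these couplings gives $\mathbf E|k'-\ell'|\le\alpha|k-\ell|$ for all $k,\ell$ in the interval.

### 3.2 Spectral Gap

Suppose that $P$ is reversible with non-negative eigenvalues. Its spectral gap $\gamma$ is the largest constant such that its Dirichlet form satisfies $\mathcal E(f)\ge\gamma\mathbf{Var}_\rho(f)$ for all $f$. The spectral decomposition of $P$ gives the standard estimate [13, Chapter 12]
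$$|P^t(x,y)-\rho(y)|\le\sqrt{\rho(y)/\rho(x)}\;e^{-\gamma t}.\tag{2}$$

**Lemma 3** *Let $P$ be an ergodic reversible chain on $N\ge5$ states, with non-negative eigenvalues and spectral gap $\gamma$. Let $\eta=\max_{x,y}P(x,y)$. Then*
$$\tau(1/8)=O(\eta N\gamma^{-1}\log N),$$
*where the implied constant is absolute.*

**Proof** Label the states $1,\dots,N$ so that $\rho(1)\ge\dots\ge\rho(N)$, and put $T=\lceil5\gamma^{-1}\log N\rceil$. Call $x$ *heavy* if $\rho(x)\ge N^{-4}$. By (2), the chain started at a heavy state is within distance $N^{-2}/2\le1/50$ of $\rho$ at all times $t\ge T$.

Now let $Y$ be the state reached in $T$ steps from a state $x$ which is not heavy. If $y\ge x$ then $\rho(y)\le\rho(x)<N^{-4}$, so (2) gives
$$\mathbf{Pr}(Y\ge x)\le N(N^{-4}+N^{-5})\le2N^{-3}.$$
Each entry of $P^T$ is an average of entries of $P$, and so is at most $\eta$. Thus
$$\mathbf{Pr}\big(0<x-Y<1/(2\eta)\big)\le1/2.$$
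As $\eta\le1$ and $N\ge5$, these two bounds give
$$\mathbf E(x-Y)\ge\frac1{2\eta}\Big(\frac12-2N^{-3}\Big)-N\cdot2N^{-3}\ge\frac1{8\eta}.$$

Let $Z_j$ be the state at time $jT$, from any start, and let $J$ be the first $j$ for which $Z_j$ is heavy. We have shown that $Z_j+j/(8\eta)$, stopped at $J$, is a supermartingale. Hence $\mathbf EJ\le8\eta N$ and $\mathbf{Pr}(J>80\eta N)\le1/10$. By the strong Markov property, the distance from $\rho$ at time $(\lceil80\eta N\rceil+1)T$ is at most $1/10+1/50<1/8$. Since $\eta N\ge1$, this proves the lemma. $\square$

## 4 Ising Model for the Complete Graph

We take the colours to be $\pm1$ and assume that $n$ is large. Put $c=np$ and $c_0=\sqrt{\log n}$. After a reduction valid for all $p$, we treat $c<c_0$ in Sections 4.2–4.4 and $c\ge c_0$ in Section 4.5.

### 4.1 Reduction to the smaller colour class

Let $k(\sigma)$ be the size of the smaller colour class, and let $M(\sigma)=\sum_v\sigma_v$, so that $|M|=n-2k$. By symmetry, $k$ evolves as a Markov chain on $\{0,\dots,\lfloor n/2\rfloor\}$. We call this the *size chain* and write $\tau_{\rm size}(\xi)$ for its mixing times. It inherits reversibility and non-negative eigenvalues from the full process, and its Dirichlet form is (1) restricted to functions of $k$.

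The next lemma uses the pairing from [7, Section 4.1]. That paper waits for both members of a pair to become isolated, but this is not necessary.

**Lemma 4** *For every $p$, we have $\tau\le\tau_{\rm size}(1/8)+\lceil\log_2n\rceil+4$.*

**Proof** Two copies of the process can be coupled so that their states $X,Y$ at time $\tau_{\rm size}(1/8)$ satisfy $k(X)=k(Y)$ with probability at least $3/4$. Suppose this occurs. The transition probabilities from $Y$ and $-Y$ are the same, so we may assume $M(X)=M(Y)$.

Pair each vertex at which $(X,Y)=(+,-)$ with one at which $(X,Y)=(-,+)$. Let $\phi$ exchange the members of each pair and fix all other vertices. Then $Y=X\circ\phi$. Take a step from $X$ to $X'$ and set $Y'=X'\circ\phi$. By symmetry this is a valid step from $Y$, and $M(X')=M(Y')$.

The new colourings agree at the fixed points of $\phi$. Any other vertex $v$ has $X_v\ne X_{\phi(v)}$, so $v$ and $\phi(v)$ lie in different clusters. Therefore $X'_v\ne Y'_v$ with probability exactly $1/2$. Repeating the construction halves the expected number of disagreements at each step. After $\lceil\log_2n\rceil+4$ steps a disagreement remains with probability at most $1/16$, and $1/4+1/16<e^{-1}$. $\square$

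### 4.2 Outline of the case $c<c_0$

Define
$$b=\frac{n\beta}2,\qquad\theta=(1-p)^{n-1},\qquad\kappa=\frac{2|b-1|^{3/2}}{3(1+b)^{5/2}}.$$
For $c<c_0$ we have $b=c/2+O(n^{-1}\log n)$ and $\theta\ge e^{-2b}$. Under the hypothesis of Theorem 1, both $\theta$ and $\kappa$ therefore lie between $n^{-o(1)}$ and $1$. We prove two lemmas under these assumptions.

**Lemma 5** *Every transition probability of the size chain is $O((n\theta)^{-1/2})$.*

**Lemma 6** *The spectral gap of the size chain is at least $\theta\kappa/17$.*

Together with Lemmas 3 and 4, they give
$$\tau=O\big(\theta^{-3/2}\kappa^{-1}\sqrt n\log n\big)=O(n^{1/2+o(1)}),$$
which is Theorem 1 for $c<c_0$.

### 4.3 The Ising model as a mixture of product measures

Since $d(\sigma)=(n^2-M^2)/4$, we have $\pi(\sigma)\propto e^{\beta M^2/4}$. Draw $\sigma$ from $\pi$ and, given $\sigma$, let $h$ be normal with mean $\beta M/2$ and variance $\beta/2$. The joint density of $(\sigma,h)$ is proportional to $e^{hM-h^2/\beta}$.

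Thus, given $h$, the colours $\sigma_v$ are independent with mean $\tanh h$. Summing over $\sigma$ shows that the density of $h$ is proportional to
$$\psi(x)=e^{-nU(x)},\qquad\text{where}\quad U(x)=\frac{x^2}{2b}-\log\cosh x.$$
This density has two modes when $b>1$, but only one on $[0,\infty)$. That is enough for a Poincaré inequality for even functions, which we prove by the usual argument for Hardy's inequality.

**Lemma 7** *Let $F$ be a smooth even function with $F$ and $F'$ bounded. Then*
$$\mathbf{Var}\,F(h)\le\frac{16}{n\kappa}\,\mathbf E\big(F'(h)^2\big).$$

**Proof** We first find $x_0\ge0$ such that $U'(u)=u/b-\tanh u$ satisfies
$$\begin{aligned}U'(u)&\le-\kappa\min\{u,x_0-u\}&&\text{for }0\le u\le x_0,\\ U'(u)&\ge\kappa(u-x_0)&&\text{for }u\ge x_0.\end{aligned}\tag{3}$$
If $b<1$ then $U'(u)\ge(1/b-1)u\ge\kappa u$ for $u\ge0$, and we take $x_0=0$.

If $b>1$, put $s=\sqrt{1-1/b}$. From $\tanh s\ge s-s^3/3$ we get
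$$U'(s)\le-\tfrac23s^3\le-\kappa b.$$
As $U'(b)>0$, there is a zero $x_0\in(s,b)$ of $U'$. The chords joining $(s,U'(s))$ to $(0,0)$ and to $(x_0,0)$ have slopes of absolute value at least $\kappa$. Since $U'$ is convex on $[0,\infty)$, (3) follows.

Let $I_x=[0,x]$ for $0\le x<x_0$, and $I_x=[x,\infty)$ for $x\ge x_0$. Suppose $y\in I_x$. By (3), $U(u)$ increases as $u$ moves from $x$ to $y$, at rate at least $\kappa\min\{|u-x|,|u-y|\}$. Hence $U(y)-U(x)\ge\kappa(y-x)^2/4$, and
$$\int_{I_x}\psi(y)\,dy\le\psi(x)\int_0^\infty e^{-n\kappa t^2/4}\,dt\le\frac{2\psi(x)}{\sqrt{n\kappa}}.\tag{4}$$

Let $g=F-F(x_0)$. Then $g(y)^2$ is at most the integral of $2|gg'|$ over the interval between $x_0$ and $y$. Changing the order of integration, and then using (4) and Cauchy-Schwarz, we obtain
$$\int_0^\infty g^2\psi\le\int_0^\infty2|g(x)g'(x)|\int_{I_x}\psi(y)\,dy\,dx\le\frac4{\sqrt{n\kappa}}\Big(\int_0^\infty g^2\psi\Big)^{1/2}\Big(\int_0^\infty(g')^2\psi\Big)^{1/2}.$$
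The functions $g^2$, $(g')^2$ and $\psi$ are even, so $\mathbf E(g(h)^2)\le\frac{16}{n\kappa}\mathbf E(F'(h)^2)$. Finally, $\mathbf{Var}\,F(h)\le\mathbf E(g(h)^2)$. $\square$

### 4.4 One iteration

Let $S$ be the set of isolated vertices of the graph $(V,H)$ in (SW1). This set is independent of the current colouring, and it contains each vertex with probability $\theta$.

**Proof of Lemma 5** Two given vertices both lie in $S$ with probability $\theta^2/(1-p)$. So $\mathbf{Var}|S|\le n\theta+n^2\theta^2p/(1-p)$, and Chebyshev's inequality gives
$$\mathbf{Pr}(|S|<n\theta/2)\le\frac4{n\theta}+\frac{4p}{1-p}=O((n\theta)^{-1/2}).$$
Now fix $H$ with $|S|\ge n\theta/2$, and fix the new colours outside $S$. The number of vertices of $S$ which receive colour $+1$ is binomial with parameters $|S|$ and $1/2$. At most two of its values lead to a given value of $k(\sigma')$, and each has probability at most $|S|^{-1/2}$. $\square$

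**Proof of Lemma 6** Let $f$ be a function of $k(\sigma)$. Take $(\sigma,h)$ as in Section 4.3, independent of $H$. We compare both $\mathcal E(f)$ and $\mathbf{Var}(f)$ with $\mathbf E\,\mathbf{Var}(f\mid h)$.

The set $A$ is determined by $H$ and the colours $\sigma_{V\setminus S}$ outside $S$. So by (1),
$$\mathcal E(f)\ge\mathbf E\,\mathbf{Var}(f\mid h,H,\sigma_{V\setminus S}).$$
Given $h$, the colours are independent, and the functions
$$\chi_\Lambda=\prod_{v\in\Lambda}\big((\sigma_v-\tanh h)\cosh h\big),\qquad\Lambda\subseteq V,$$
form an orthonormal basis. Write $f=\sum_\Lambda a_\Lambda(h)\chi_\Lambda$. Averaging over the colours in $S$ removes exactly the terms for which $\Lambda$ meets $S$. A non-empty $\Lambda$ meets $S$ with probability at least $\theta$, independently of $h$. Hence
$$\mathcal E(f)\ge\mathbf E\sum_{\Lambda\cap S\ne\emptyset}a_\Lambda(h)^2\ge\theta\,\mathbf E\sum_{\Lambda\ne\emptyset}a_\Lambda(h)^2=\theta\,\mathbf E\,\mathbf{Var}(f\mid h).\tag{5}$$

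Next let
$$F(x)=\mathbf E(f\mid h=x)=\frac{\sum_\sigma f(\sigma)e^{xM(\sigma)}}{\sum_\sigma e^{xM(\sigma)}}.$$
This function is even, because $f(-\sigma)=f(\sigma)$. Differentiation gives $F'(h)=\mathbf{Cov}(f,M\mid h)$. Since $\mathbf{Var}(M\mid h)\le n$, we have $F'(h)^2\le n\mathbf{Var}(f\mid h)$. Lemma 7 and (5) now give
$$\mathbf{Var}(f)=\mathbf E\,\mathbf{Var}(f\mid h)+\mathbf{Var}\,F(h)\le\Big(1+\frac{16}\kappa\Big)\mathbf E\,\mathbf{Var}(f\mid h)\le\frac{17}{\theta\kappa}\,\mathcal E(f).\qquad\square$$

### 4.5 Path coupling for $c\ge c_0$

We show that $\tau=O(\log n)$ in this case.

Let $B$ be a fixed set of $m\ge n/2$ vertices, and let $L$ be a largest component of the induced graph $H[B]$. Every other component $C$ has at most $m/2$ vertices. Counting spanning trees and using $j^j/j!\le e^j$, we find
$$p\,\mathbf E\sum_{C\ne L}|C|^2\le p\sum_{1\le j\le m/2}j^2\binom mj j^{j-2}p^{j-1}(1-p)^{j(m-j)}\le\sum_{j\ge1}\big(ce^{1-c/4}\big)^j=:\delta.\tag{6}$$
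As $c\ge\sqrt{\log n}$, we have $\delta=o(1/\log n)$.

**Lemma 8** *Let $c\ge c_0$, and let $k',\ell'$ be the results of one step of the size chain from $k,\ell$.*

*(i) $\mathbf E(pk')\le(pk+\delta)/2$.*

*(ii) If $k,\ell\le1/(4p)$, there is a coupling with $\mathbf E|k'-\ell'|\le\frac34|k-\ell|$.*

**Proof** Reversing all colours does not alter the size of the smaller class. So when generating $k'$, we may select one cluster after seeing $H$ and give it colour $+1$.

(i) Let $B$ be the larger colour class, and give $L$ colour $+1$. Then $k'$ is at most the number of vertices coloured $-1$. This number has expectation $\frac12\big(k+\mathbf E\sum_{C\ne L}|C|\big)$, and we apply (6).

(ii) By path coupling we may assume $\ell=k+1$. Partition $V$ into $R,B,\{v\}$ with $|R|=k$, so that $|B|\ge n/2$. Let the first copy have colour classes $R,\ B\cup\{v\}$ and the second $R\cup\{v\},\ B$. Use the same $H$ for both.

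Call the components of $H[R]$ and $H[B]$ *pieces*. Define a provisional colouring by giving $L$ colour $+1$, and giving $v$ and all other pieces independent uniform colours. In either copy, the cluster of $v$ consists of $v$ and those pieces in its colour class which are adjacent to $v$ in $H$. Colour this cluster $+1$ if it contains $L$, and otherwise give it the provisional colour of $v$. The remaining clusters keep their provisional colours. This generates $k'$ and $\ell'$ with the correct distributions.

The copies can disagree only at $v$ and on the pieces other than $L$ which are adjacent to $v$. Given $H$, each such vertex is a disagreement with probability at most $1/2$.

A piece $C\subseteq B$ is adjacent to $v$ with conditional probability at most $p|C|$. By (6), the adjacent pieces in $B\setminus L$ have expected total size at most $\delta$. Counting paths from $v$ into $R$ shows that the adjacent pieces in $R$ have expected total size at most $\sum_{j\ge1}(kp)^j\le1/3$. Since $|k'-\ell'|$ is at most the number of disagreements,
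$$\mathbf E|k'-\ell'|\le\tfrac12\big(1+\delta+\tfrac13\big)\le\tfrac34.\qquad\square$$

Run two copies $k_t,\ell_t$ of the size chain. Use the coupling in (ii) when both are at most $1/(4p)$, and independent steps otherwise. Put $r=\lceil8\log n\rceil$. By (i), for $t\ge r$ we have
$$\mathbf E(pk_t)\le n2^{-t}+\delta\le n^{-1}+\delta,$$
and the same bound holds for $\ell_t$.

Let $\mathcal G$ be the event that $k_t,\ell_t\le1/(4p)$ for all $r\le t<2r$. By Markov's inequality, $\mathcal G$ fails with probability at most $8r(n^{-1}+\delta)$. Applying (ii) successively at these $r$ times gives $\mathbf E(|k_{2r}-\ell_{2r}|1_{\mathcal G})\le n(3/4)^r$. Therefore
$$\mathbf{Pr}(k_{2r}\ne\ell_{2r})\le8r(n^{-1}+\delta)+n(3/4)^r=o(1).$$
So $\tau_{\rm size}(1/8)\le2r$, and Lemma 4 gives $\tau=O(\log n)$. This completes the proof of Theorem 1. $\square$

## 5 Narrow Grids

Number the $m=O(n)$ vertices of the grid in order of their last coordinate. There is a constant $w$ such that, for every $i$, at most $w$ edges join $\{1,\dots,i\}$ to its complement. In particular, all degrees are at most $2w$.

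Let $\sigma^{i\to q}$ be $\sigma$ with vertex $i$ recoloured $q$. For a function $f$ on colourings, put
$$D_i(\sigma)=\sum_{q=1}^Q\big(f(\sigma)-f(\sigma^{i\to q})\big)^2.$$
Given $\sigma$, vertex $i$ is isolated in $(V,A)$ with probability at least $e^{-2\beta w}$. When it is isolated, $\sigma_i$ is uniform given $A$ and the other colours. So (1) gives
$$\mathcal E(f)\ge\mathbf E\,\mathbf{Var}(f\mid A,\sigma_{V\setminus\{i\}})\ge\frac1{2Q}\mathbf E\big(1_{\{i\text{ isolated}\}}D_i\big)\ge\frac{e^{-2\beta w}}{2Q}\,\mathbf ED_i.\tag{7}$$

Let $X,Y$ be independent samples from $\pi$. Obtain $X^i,Y^i$ by exchanging their colours on $\{1,\dots,i\}$, so that $X^0=X$ and $X^m=Y$. For each $i$, this exchange is a bijection on pairs of colourings which changes $d(X)+d(Y)$ by at most $2w$. Also, $X^i$ and $X^{i-1}$ can differ only at $i$. Hence
$$\mathbf E\big(f(X^i)-f(X^{i-1})\big)^2\le\mathbf ED_i(X^{i-1})\le e^{2\beta w}\,\mathbf ED_i(X).$$
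By Cauchy-Schwarz and (7),
$$\mathbf{Var}(f)=\tfrac12\mathbf E\big(f(X^m)-f(X^0)\big)^2\le\frac m2\sum_{i=1}^me^{2\beta w}\,\mathbf ED_i(X)\le Qm^2e^{4\beta w}\,\mathcal E(f).$$

As $p\le p_0$, the parameter $\beta$ is bounded. Thus the spectral gap is $\Omega(n^{-2})$, and $\min_\sigma\pi(\sigma)\ge Q^{-m}e^{-\beta|E|}=e^{-O(n)}$. Summing (2) over the $Q^m$ colourings gives $\tau=O(n^3)$, which is Theorem 2. $\square$
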